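# Surrogate Constraint Duality for Many Copies of a Finite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Lagrangean dual of a program has no gap, neither does the Lagrangean dual of $N$ independent copies of it. This paper asks what happens to surrogate duals, whose constraints may mix the copies freely. For a feasible program with $m$ constraints over a finite set, we show that the number of surrogate constraints needed to close the gap for $N$ copies is either at most $m$ for all $N$, or of exact order $N$. A strengthened complementary slackness condition on a single copy decides which case occurs. More precisely, the best bound obtainable from $k$ surrogate constraints is $NL_k+O(k)$, where $L_k$ is an ordinary Lagrangean dual value over a reduced set. For bounded blocks with uniformly strictly feasible points, which need not be finite or identical, $k$ surrogate constraints improve the Lagrangean bound by $O(k)$. The error term $O(k)$ uses the recent solution of the Komlós problem; the dichotomy does not.

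---

Surrogate relaxation closes duality gaps that Lagrangean relaxation leaves open. Glover [9] gave exact conditions for this, and extended them to relaxations with several surrogate constraints and a weighted objective. He stressed that surrogate optimality does not require complementary slackness. He also suggested restricting the multipliers so that the surrogate constraints form a decomposed system.

These remarks lead to a question that appears not to have been asked. Suppose the problem is itself decomposed, and consists of $N$ independent copies of one program. Its gap can be closed by giving each copy its own surrogate constraints. Can the copies share them instead, and how many are then needed?

We answer this for all feasible programs over finite sets, and hence for bounded pure integer programs, linear or not. Either a fixed number of surrogate constraints serves all the copies, or the number must grow in proportion to $N$. No intermediate rate, such as $\log N$ or $\sqrt N$, occurs. The first case arises exactly when one copy can be solved by a relaxation in which complementary slackness holds at *every* point satisfying the surrogate constraints. Thus the condition that surrogate duality can dispense with for one copy returns, in a stronger form, for many.

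## 1. THE DECOMPOSED PROBLEM AND ITS SURROGATE DUALS

Consider
$$P:\quad \min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0,$$
where $g$ has $m\ge1$ components. We assume that $P$ is feasible, with optimal value $v$. Except in Section 5 and Note 3, the set $X$ is finite.

For a nonnegative matrix $u$ with $k$ rows and a nonnegative vector $z$, put
$$X(u)=\{x\in X: ug(x)\le0\},\qquad s(u,z)=\inf_{x\in X(u)}\{f(x)+zg(x)\}.$$
The surrogate and composite dual values with $k$ rows are
$$S_k(P)=\sup_u s(u,0),\qquad D_k(P)=\sup_{u,z}s(u,z).$$
For finite $X$ these suprema are attained. The Lagrangean dual value is $L(P)=D_0(P)$. Treating $z$ as one more row gives
$$D_{k-1}(P)\le S_k(P)\le D_k(P)\le v. \tag{1}$$

The decomposed problem is
$$P^N:\quad \min_{x^1,\dots,x^N\in X}\ \sum_i f(x^i)\quad\text{subject to}\quad g(x^i)\le0\quad(i=1,\dots,N).$$
We call the copies *blocks*. A system of $k$ surrogate constraints for $P^N$ has the form
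$$\sum_i u^i g(x^i)\le0, \tag{2}$$
where $u^1,\dots,u^N$ are arbitrary nonnegative $k\times m$ matrices. Let $\kappa(N)$ be the least $k\ge1$ for which $S_k(P^N)=Nv$. Clearly $\kappa(N)\le Nm$.

Call a nonnegative matrix $u$ *rigid on* $Y\subseteq X$ if
$$x\in Y\ \text{ and }\ ug(x)\le0\quad\text{imply}\quad ug(x)=0 .$$
Likewise, a family of real functions is rigid on $Y$ if all its members vanish at each point of $Y$ where all are nonpositive. When $Y$ is not named, it is $X$.

Let $R_k$ be the intersection of the sets $X(u)$ over all rigid $u$ with $k$ rows. It contains every feasible point of $P$. Define
$$L_k=\max_{z\ge0}\ \min_{x\in R_k}\{f(x)+zg(x)\}.$$
Write $E_\mu$ for expectation under a probability distribution $\mu$. By linear programming duality, as in Geoffrion [8],
$$L_k=\min\{E_\mu f:\ \mu \text{ is a distribution on } R_k,\ E_\mu g\le0\}. \tag{3}$$

## 2. BACKGROUND AND PRELIMINARIES

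Multiple surrogate constraints and composite relaxations go back to Greenberg and Pierskalla [10] and Glover [9]. Karwan and Rardin [13] showed that their dual functions need not be quasiconcave, and Müller et al. [16] developed them computationally. Chvátal and Hammer [5] studied the related question of how few inequalities can replace a set packing system.

The closest earlier results lie at two extremes. At one, any system of *equations* in bounded integer variables can be aggregated into a single equation by rapidly growing multipliers (Mathews [15], Bradley [4]; see also [7]). Our aggregation lemma uses this classical device. Rigidity is the property that lets it work for inequalities.

At the other extreme are problems of packing type. Crama and Mazzola [6] showed that for multidimensional knapsacks the usual surrogate and composite bounds improve on the linear programming bound by at most the largest objective coefficient. More generally, the Shapley–Folkman argument of Aubin and Ekeland [1] bounds the duality gap of a separable problem with $k$ coupling constraints by $O(k)$. It requires that a fractional block be replaceable by an actual point that uses no more of any resource.

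For system (2) this requirement generally fails. Vujanic et al. [18] remove it by reserving slack before rounding. Their guarantee depends on the ratio of the largest coefficient range to the average slack, and this ratio is unbounded as the multipliers vary. We also reserve slack, but at a cost independent of the multipliers. The blocks that supply it are chosen with a barrier function, a technique borrowed from Batson, Spielman, and Srivastava [2].

A rigid matrix with one row is a facial reduction certificate in the sense of Borwein and Wolkowicz [3]. Rigid matrices with several rows can exist even when the convexified problem is strictly feasible.

For the error term $O(k)$ we use the following result of Guo, Fang, and Lu [11]. Karingula and Lovett [12] give an elementary proof with a larger constant.

**KOMLÓS THEOREM** [11, Theorem 1.1]. *Any finite family of vectors in $\mathbb R^d$ of Euclidean norm at most $1$ can be given signs so that the signed sum has maximum norm less than $3\sqrt{2\pi}$, and hence less than $8$.*

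## 3. FUNDAMENTAL RESULTS FOR DECOMPOSED PROBLEMS

We state the results here and prove them in Section 4.

**THEOREM 1.** *Let $X$ be finite and $P$ feasible. Then*
$$L(P)=L_1\le L_2\le\dots\le L_m=L_{m+1}=\dots\le v .$$
*There is a constant $C>0$, depending only on $P$, such that for all $k,N\ge1$,*
$$NL_k\ \le\ D_{k-1}(P^N)\ \le\ S_k(P^N)\ \le\ NL_k+Ck. \tag{4}$$
*Moreover, for $k\ge m$,*
$$S_k(P^N)\ \ge\ NL_m+(v-L_m)\min\{N,\lfloor k/m\rfloor-1\}. \tag{5}$$

For fixed $k$, the bound per block therefore tends to $L_k$. Weighting the objective is worth exactly one surrogate constraint in the limit, since $D_{k-1}$ and $S_k$ have the same limit per block. If $L_m<v$ and $k\ge2m$, then $S_k(P^N)-NL_m$ has exact order $\min\{k,N\}$. In this range, no mixing of the blocks gains more than a constant factor over the simple strategy behind (5), which solves some blocks outright.

The case of no gap is described by the following conditions on a $k$-row matrix $u$, a vector $z$, and a point $x^*$.

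*Rigid Optimality Conditions*

(i) $u\ge0$ and $z\ge0$.

(ii) $x^*$ minimizes $f+zg$ over $X(u)$.

(iii) $g(x^*)\le0$ and $zg(x^*)=0$.

(iv) $ug(x)=0$ for every $x\in X(u)$.

Conditions (i)–(iii) are those of Glover's duality theorem [9]. His strong optimality conditions add complementary slackness for $u$ at $x^*$ alone.

**THEOREM 2.** *Let $X$ be finite and $P$ feasible. For each $k\ge1$ the following are equivalent:*

- *$S_k(P^N)=Nv$ for all $N$;*
- *$L_k=v$;*
- *the rigid optimality conditions can be met with $k$ rows.*

*Furthermore, exactly one of two cases occurs.*

(a) *$L_m=v$. Then $\kappa(N)\le m$ for all $N$, and $\kappa(N)=\min\{k:L_k=v\}$ for all large $N$.*

(b) *$L_m<v$. Then $N(v-L_m)/C\le\kappa(N)\le Nm$ for all $N$.*

The value $L_m$ can be found without searching over matrices. Begin with the set $I$ of all constraint indices. While some $x\in X$ has $g_I(x)\le0$ and $g_c(x)<0$ for an index $c\in I$, delete $c$. We show below that, for the final set $I$,
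$$R_m=\{x\in X:g_I(x)\le0\}.$$
One Lagrangean dual over this set then decides between (a) and (b).

Three examples illustrate the theorems.

*Glover's example.* The problem used in [9] to illustrate the strong optimality conditions is
$$\min\ 10x_1+7x_2\quad\text{subject to}\quad 10x_1+x_2\ge1,\quad x\in\{0,1\}^2 .$$
Here $v=7$ and $L(P)=1$. The point $(1,0)$ has slack, so $I$ is empty and $L_m=1$. Although the strong optimality conditions hold, $N$ copies need a number of surrogate constraints proportional to $N$.

*A bounded case without equations.* Let $m\ge2$, let $X$ consist of $0$ and the unit vectors $e_1,\dots,e_m$, and consider
$$\min\ -\sum_c x_c\quad\text{subject to}\quad x_c-2\sum_{c'\ne c}x_{c'}\le0\quad(c=1,\dots,m).$$
Only $0$ is feasible, so the identity matrix is rigid and $L_m=v=0$. The average of the unit vectors satisfies all constraints strictly, so $L(P)=-1$.

A nonzero surrogate row is nonnegative at no more than one unit vector. Hence no nonzero matrix with fewer than $m$ rows is rigid, and $L_{m-1}=-1$. Thus the bound $m$ in case (a) is attained.

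*Sharing in the linear case.* For a positive integer $q$, minimize $-x$ subject to $(q+1)x\le1$, $x\in\{0,1\}$. A row with weights $u^i$ excludes the $i$th unit vector only if $(q+1)u^i>\sum_{i'}u^{i'}$, which holds for at most $q$ indices. Conversely, adding the constraints of at most $q$ blocks forces all of them to zero. Hence $\kappa(N)=\lceil N/q\rceil$, and the slope in case (b) can be arbitrarily small.

## 4. RIGID MULTIPLIERS AND BALANCED SELECTIONS

The first two lemmas supply the lower bounds.

**RIGIDITY LEMMA.**

(a) *Some rigid $u$ with $k$ rows has $X(u)=R_k$.*

(b) *If $u'$ has $k$ rows and is rigid on $R_k$, then $u'g$ vanishes on $R_k$.*

(c) *The sets $R_k$ decrease with $k$. For $k\ge m$ they equal $\{x\in X:g_I(x)\le0\}$, where $I$ is the final set of the deletion procedure. Also $L_1=L(P)$.*

*Proof.* The zero matrix is rigid. Among rigid matrices with $k$ rows, choose $u$ to minimize $|X(u)|$. Let $u'$ have $k$ rows and be rigid on $X(u)$.

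For small $\tau>0$, every point outside $X(u)$ violates some row of $u+\tau u'$. On $X(u)$ we have $(u+\tau u')g=\tau u'g$. Hence $u+\tau u'$ is rigid, and
$$X(u+\tau u')=X(u)\cap X(u').$$
Minimality gives $X(u)\subseteq X(u')$, so $u'g=0$ on $X(u)$. This applies in particular to every $k$-row matrix rigid on $X$. Therefore $X(u)=R_k$, proving (a) and (b).

Appending a zero row shows that $R_{k+1}\subseteq R_k$. The final family $g_I$ is rigid by the stopping rule, so $R_m\subseteq\{g_I\le0\}$.

Conversely, let $u$ be rigid, with any number of rows, and let $J$ index its nonzero columns. If $g_J(x)\le0$, then $ug(x)\le0$, so $ug(x)=0$, and so $g_J(x)=0$. The procedure therefore never deletes a member of $J$. Thus $J\subseteq I$ and $\{g_I\le0\}\subseteq X(u)$. This identifies $R_k$ for $k\ge m$.

Finally, a rigid row $u$ has $ug\ge0$ on $X$. Every distribution on $X$ with $E_\mu g\le0$ is then supported where $ug=0$. It is therefore supported on $R_1$, and (3) gives $L_1=L(P)$. ∎

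**AGGREGATION LEMMA.** $D_{k-1}(P^N)\ge NL_k$.

*Proof.* Take a rigid $u$ with $k$ rows and $X(u)=R_k$. Choose $\gamma>0$ so that $ug(x)$ has a component at least $\gamma$ for every $x\notin R_k$. Let $B$ bound the absolute values of all components of $ug$ on $X$. Choose $\theta\in(0,1)$ with $B\theta/(1-\theta)<\gamma$, and set $u^i=\theta^iu$.

If every $x^i$ lies in $R_k$, all rows of (2) vanish. Otherwise consider the first block $i$ outside $R_k$. It contributes at least $\theta^i\gamma$ to some row. Earlier blocks contribute nothing, and later blocks cannot cancel this amount. That row is positive.

Keep the first $k-1$ rows as constraints. Add to the objective $\lambda$ times the last row, together with $\sum_i zg(x^i)$, where $z$ attains $L_k$. On $R_k^N$ the objective is at least $NL_k$. At any other point satisfying the constraints, the last row is positive. There are finitely many such points, so a large $\lambda$ makes the objective at least $NL_k$ there too. ∎

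For the upper bound we must satisfy an arbitrary system (2) at nearly the average cost in (3). We use the Komlós theorem through the bit-by-bit rounding of Lovász, Spencer, and Vesztergombi [14].

**ROUNDING LEMMA.** *For finitely many $i$, let $\mu_i$ be a distribution on a finite set $X_i$, and let $b_i:X_i\to\mathbb R^d$ satisfy $\|b_i(x)\|_2\le\beta$. Then there are points $x^i\in X_i$ with*
$$\Big\|\sum_i\big(b_i(x^i)-E_{\mu_i}b_i\big)\Big\|_\infty\le16\beta .$$

*Proof.* Suppose all probabilities are multiples of $2^{-p}$, with $p\ge1$. In each $X_i$, an even number of points have a probability that is an odd multiple of $2^{-p}$. Pair these points. Each pair $x,x'$ gives a vector $b_i(x)-b_i(x')$ of norm at most $2\beta$.

Sign all these vectors by the Komlós theorem, and move mass $2^{-p}$ within each pair in the direction given by its sign. All probabilities become multiples of $2^{-(p-1)}$. The sum of the expectations changes by at most $16\beta\,2^{-p}$ in maximum norm.

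Repeating until $p=0$ proves the claim for dyadic probabilities. The general case follows by approximation, since there are finitely many selections. ∎

The next lemma is the main step. Its bound depends neither on the number of blocks nor on the sizes of the weights.

**BALANCING LEMMA.** *Consider $n$ blocks and $M\ge1$ rows, each row $j$ having a level $\ell(j)\in\{1,\dots,r\}$. Block $i$ has a finite set $X_i$, a cost $f_i:X_i\to[0,1]$, and functions $h_{ji}$ on $X_i$ with $|h_{ji}|\le w_{ji}$ for given numbers $w_{ji}$. Let $0<\varepsilon\le1$, and suppose that each block $i$ has:*

1. *a distribution $\mu_i$ with $E_{\mu_i}h_{ji}\le0$ for all $j$;*
2. *for each level $t$, a point $y_i^t$ such that $h_{ji}(y_i^t)\le-\varepsilon w_{ji}$ when $\ell(j)=t$, and $h_{ji}(y_i^t)\le0$ when $\ell(j)>t$.*

*Then there are points $x^i\in X_i$ with $\sum_i h_{ji}(x^i)\le0$ for all $j$ and*
$$\sum_i f_i(x^i)\le\sum_iE_{\mu_i}f_i+514\,(16/\varepsilon)^rM .$$

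*Proof.* We first fix a few blocks at the points $y_i^t$ to create slack, and then round the rest.

Let $A$ be the set of blocks still free; initially all are free. Put
$$\sigma_j=-\sum_{i\notin A}h_{ji}(x^i),\qquad a_j=\max_{i\in A}w_{ji},\qquad d_j=\sigma_j+a_j,$$
with $a_j=0$ if $A$ is empty. We shall keep every slack $\sigma_j$ nonnegative.

Call row $j$ *active* if $a_j>0$. Free blocks have no effect on inactive rows. Summing over active rows only, define
$$\Phi=\sum_j\frac{a_j}{d_j},\qquad q_t(i)=\sum_{j:\,\ell(j)=t}\frac{a_jw_{ji}}{d_j^2}\quad(i\in A).$$
Then $0\le\Phi\le M$. Fix $0<\delta\le1/4$ and put $\delta_t=\delta(\varepsilon/16)^{r-t}$.

Call level $t$ *safe* if $q_t(i)\le\delta_t$ for all $i\in A$. Suppose $j$ is an active row of a safe level. Taking a block with $w_{ji}=a_j$ gives $(a_j/d_j)^2\le\delta$. Hence
$$a_j\le\sqrt\delta\,d_j\le d_j/2,\qquad \sigma_j\ge d_j/2\ge a_j. \tag{6}$$

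While some level is unsafe, perform a *repair step*. Let $t$ be the lowest unsafe level, choose $i\in A$ with $q_t(i)>\delta_t$, and fix $x^i=y_i^t$. We first compute the effect on each active row with $a_j$ held constant.

- At levels above $t$, the slack does not fall, so the term of $\Phi$ does not rise.
- At level $t$, the slack rises by at least $\varepsilon w_{ji}$. Since $\varepsilon w_{ji}\le d_j$, the term falls by at least
$$\frac{\varepsilon a_jw_{ji}}{d_j(d_j+\varepsilon w_{ji})}\ge\frac{\varepsilon a_jw_{ji}}{2d_j^2}.$$
- Levels below $t$ are safe. The slack falls by at most $w_{ji}\le a_j$, and stays nonnegative by (6). The term rises by at most
$$\frac{a_jw_{ji}}{d_j(d_j-w_{ji})}\le\frac{2a_jw_{ji}}{d_j^2}.$$

Updating $a_j$ can only lower it, which cannot raise $\Phi$. The step therefore lowers $\Phi$ by at least
$$\frac{\varepsilon\delta_t}{2}-2\sum_{s<t}\delta_s\ \ge\ \Big(\frac12-\frac2{15}\Big)\varepsilon\delta_t\ \ge\ \frac{\varepsilon\delta_1}{4}\ =\ 4\delta(\varepsilon/16)^r. \tag{7}$$

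Now take $\delta=2^{-11}$. After at most $512(16/\varepsilon)^rM$ repair steps, every level is safe. By (6), each remaining free block satisfies
$$\sum_{j\text{ active}}\Big(\frac{w_{ji}}{\sigma_j}\Big)^2\le4\sum_{j\text{ active}}\frac{a_jw_{ji}}{d_j^2}\le4\sum_t\delta_t\le5\delta .$$

For $i\in A$, let $b_i(x)$ have the components $h_{ji}(x)/\sigma_j$ for active $j$, and one further component $f_i(x)/32$. Then
$$\|b_i(x)\|_2^2\le5\delta+2^{-10}\le2^{-8}.$$
The rounding lemma with $\beta=1/16$ gives points for the free blocks with
$$\sum_{i\in A}h_{ji}(x^i)\le\sigma_j\quad\text{for all } j,\qquad \sum_{i\in A}f_i(x^i)\le\sum_{i\in A}E_{\mu_i}f_i+32 .$$
All rows are now satisfied. Each repaired block costs at most $1$, and $32\le2(16/\varepsilon)^rM$. The stated bound follows. ∎

The absence of rigidity supplies the points that this lemma requires.

**COROLLARY.** *Let $\varphi_1,\dots,\varphi_r$ be functions on $R\subseteq X$, no nonempty subfamily of which is rigid on $R$. Let $\mu$ be a distribution on $R$ with $E_\mu\varphi_c\le0$ for all $c$. Then there is a constant $C'$, depending only on $f$ and these functions, with the following property. For every $n$, every system of $M$ inequalities*
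$$\sum_{i=1}^n w_{ji}\,\varphi_{c(j)}(x^i)\le0\qquad(j=1,\dots,M;\ \ w_{ji}\ge0)$$
*has a solution in $R^n$ with $\sum_if(x^i)\le nE_\mu f+C'M$.*

*Proof.* If $M=0$, minimize $f$ over $R$ in each block. Otherwise, since the whole family is not rigid, some $y^1\in R$ makes all its members nonpositive and one of them negative. Call that member $\varphi_1$, remove it, and repeat. After relabeling,
$$\varphi_t(y^t)<0,\qquad \varphi_s(y^t)\le0\quad(s>t).$$
Scale the functions so that $|\varphi_c|\le1$, and shift and scale $f$ into $[0,1]$. Apply the balancing lemma with $\ell(j)=c(j)$, $h_{ji}=w_{ji}\varphi_{c(j)}$, and $\varepsilon=\min_t|\varphi_t(y^t)|$. ∎

*Proof of Theorem 1.* The statements about the sequence $L_k$ follow from the rigidity lemma. The first two inequalities in (4) follow from the aggregation lemma and (1).

For (5), let $n=\min\{N,\lfloor k/m\rfloor-1\}$. Use $nm$ rows to impose the original constraints of $n$ blocks. Use $m$ further rows to obtain the bound $(N-n)L_m$ on the other blocks.

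It remains to prove the last inequality in (4). Fix a system (2), and let $\mu$ attain (3). We construct a solution of (2) in $R_k^N$ with cost at most $NL_k+Ck$.

*Case $k\ge m$.* Take the components $g_c$ that do not vanish identically on $R_k=R_m$. No nonempty subfamily is rigid on $R_m$, by part (b) of the rigidity lemma applied to its diagonal indicator matrix. Apply the corollary to the inequalities
$$\sum_iu^i_{jc}\,g_c(x^i)\le0,$$
one for each row $j$ and each such component $c$. There are at most $km$ of them, and summing over $c$ gives (2). The solution costs at most $NL_k+C'km$.

*Case $k<m$.* Here the rows must be split more carefully. For each choice of signs $e\in\{-1,1\}^X$, consider the polyhedral cone
$$\{\rho\in\mathbb R^m_+:\ e_x\,\rho g(x)\ge0\ \text{ for all }x\in X\}.$$
These cones cover $\mathbb R^m_+$. Fix a finite set of generators for each. Assign to block $i$ a list $(K_1,\dots,K_k)$ of these cones such that row $j$ of $u^i$ lies in $K_j$. Blocks with the same list form a class. The number of classes is bounded in terms of $P$.

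Within one class, take the family of functions $\varphi_{j\rho}=\rho g$, where $\rho$ is a generator of $K_j$ and $\rho g$ does not vanish identically on $R_k$. Each has $E_\mu\varphi_{j\rho}\le0$.

Suppose a nonempty subfamily were rigid on $R_k$. Form the $k$-row matrix $u'$ whose row $j$ is the sum of the generators $\rho$ with $\varphi_{j\rho}$ in the subfamily. At any $x$, the terms $\rho g(x)$ in one row are all nonnegative or all nonpositive. So the row is nonpositive exactly when all its terms are, and it vanishes exactly when all its terms do. Hence $u'$ is rigid on $R_k$. By part (b) of the rigidity lemma, every member of the subfamily vanishes on $R_k$, a contradiction.

Write row $j$ of $u^i$ as $\sum_\rho w_{j\rho i}\,\rho$, with nonnegative coefficients and $\rho$ ranging over the generators of $K_j$. Apply the corollary to the inequalities
$$\sum_{i\text{ in the class}}w_{j\rho i}\,\varphi_{j\rho}(x^i)\le0,$$
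one for each member of the family. The class then contributes a nonpositive amount to every row of (2). Its cost exceeds $L_k$ times its size by at most a constant depending only on $P$. Summing over the classes completes the proof. ∎

*Proof of Theorem 2.* By (4), $S_k(P^N)=Nv$ for all $N$ if and only if $L_k=v$.

Suppose $L_k=v$. Choose a rigid $k$-row $u$ with $X(u)=R_k$, a vector $z$ attaining $L_k$, and an optimal solution $x^*$ of $P$. Then
$$v=s(u,z)\le f(x^*)+zg(x^*)\le v,$$
and (i)–(iv) follow. Conversely, (iv) gives $R_k\subseteq X(u)$, so (i)–(iii) give $L_k\ge s(u,z)=f(x^*)\ge v$.

If $L_k<v$, then (4) gives $S_k(P^N)<Nv$ for all large $N$. With the equivalence just proved, this yields (a). For (b), put $k=\kappa(N)$ in (4) to obtain $Nv\le NL_m+C\kappa(N)$. ∎

## 5. SURROGATE DUALITY UNDER STRICT FEASIBILITY

When the blocks have strictly feasible points, a single level suffices in the balancing lemma. The blocks may then differ from one another and contain continuous variables, and the constant becomes explicit.

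Let $P_1,\dots,P_N$ have arbitrary sets $X_i$, objectives $f_i$, and finitely many constraints $g^i_c\le0$. Let $Q$ be the problem of minimizing $\sum_if_i(x^i)$ subject to all these constraints.

**THEOREM 3.** *Let $F>0$ and $0<\varepsilon\le1$. Suppose that $\sup f_i-\inf f_i\le F$ for every $i$, that each $G^i_c=\sup_{X_i}|g^i_c|$ is finite, and that each block has a point $y^i$ with $g^i_c(y^i)\le-\varepsilon G^i_c$ for all $c$. Then for all $k\ge1$,*
$$\sum_iL(P_i)\ \le\ D_{k-1}(Q)\ \le\ S_k(Q)\ \le\ \sum_iL(P_i)+10^4\,\frac{Fk}{\varepsilon}.$$

*Proof.* The first two inequalities follow from (1) and the additivity of the Lagrangean dual.

Discard constraints that vanish identically. The convexification of $P_i$ then satisfies Slater's condition, so its value is $L(P_i)$ [17, Theorem 28.2]. For any $\gamma>0$ there is consequently a finitely supported $\mu_i$ with
$$E_{\mu_i}g^i\le0,\qquad E_{\mu_i}f_i\le L(P_i)+\gamma .$$
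Restrict block $i$ to $y^i$ and the support of $\mu_i$. Given $k$ surrogate rows, put
$$h_{ji}=\sum_cu^i_{jc}\,g^i_c,\qquad w_{ji}=\sum_cu^i_{jc}\,G^i_c .$$
The balancing lemma applies with $r=1$, $M=k$, and costs $(f_i-\inf f_i)/F$. It gives a solution of the surrogate constraints with cost at most
$$\sum_iL(P_i)+N\gamma+8224\,Fk/\varepsilon .$$
Let $\gamma$ tend to zero. ∎

The error term does not depend on the number of blocks, nor directly on their numbers of variables and constraints. Its order in $k$ cannot be improved, by (5) applied to Glover's example.

## 6. CONCLUSIONS

For many copies of a feasible finite program, all but $O(k)$ of the advantage of $k$ surrogate constraints over the Lagrangean comes from rigid multipliers. These restrict each copy to $R_k$, and one set of rows does so for all copies at once. If a Lagrangean gap remains on $R_m$, further rows remove it only at a bounded rate, and linearly many are needed.

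These results concern the strength of the bounds. The multipliers in the aggregation lemma span a range exponential in $N$, and we do not claim that the resulting surrogate problem is easy to solve. We also leave open the classification of mixed-integer blocks not covered by Theorem 3.

## NOTES

1. Theorem 2 can be proved without the Komlós theorem, with a different constant in (b). In the balancing lemma, whenever all levels are safe, fix the first free block at a point drawn from $\mu_i$. Continue, with repair steps as needed, until no block is free. By (6), all slacks stay nonnegative. For $|h|\le w\le d/2$,
$$\frac1{d-h}\le\frac1d+\frac h{d^2}+\frac{2w^2}{d^3}.$$
A random step therefore raises $\Phi$ in expectation by at most $2\sqrt\delta\sum_t\delta_t\le3\delta^{3/2}$. By (7), the expected number of repair steps is at most
$$(16/\varepsilon)^r\,\frac{M+3n\delta^{3/2}}{4\delta},$$
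and this also bounds the expected excess cost. Taking $\delta=\min\{1/4,(M/n)^{2/3}\}$ gives (4) with error $O(k+k^{1/3}N^{2/3})$, which suffices.

2. Inequality (4) extends to blocks $P_1,\dots,P_N$ drawn from a fixed finite list of feasible finite programs, with $NL_k$ replaced by $\sum_iL_k(P_i)$. In the aggregation lemma, choose $\gamma$ and $B$ for the whole list. In the upper bound, treat each type of block separately.

3. Finiteness cannot be dropped from Theorem 2. Let $X=[-1,1]$, $f(x)=-x^2$, and $g(x)=(x,-x)$, so that $v=0$. The rigid optimality conditions hold with the identity matrix. But fewer than $N$ surrogate rows for $P^N$ have a common zero of maximum norm $1$. Hence $S_k(P^N)\le-1$ for $k<N$.
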